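\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bt}{\bm{t}}

\begin{document}
\title{Reference priors and the capacity of proper scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jeffreys prior owes much of its standing in objective Bayesian inference to the fact that it asymptotically attains the Shannon capacity of the experiment. When the likelihood is replaced by a proper scoring rule, a prior based on the Godambe information $G(\theta)$ has been proposed in its place. The argument for it, however, starts from a posterior that has already been adjusted to have curvature $G(\theta)$.

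We prove a capacity theorem for the unadjusted score. With samples of size $n$ and a parameter of dimension $d$, the largest rate at which parameter values can be told apart by minimizing the score is
$\frac d2\log\frac{n}{2\pi e}+\log\int|G(\theta)|^{1/2}d\theta+o(1)$,
and the Godambe prior is the only limiting distribution that attains it. No assumption is made on the likelihood. This determines the mismatch capacity of a general class of channels up to a vanishing error. We then show that the same prior solves Bernardo's problem for uncalibrated scoring rule posteriors, when many copies of the experiment are analysed jointly. Finally, a loss that is nowhere locally proper loses a positive fraction of the leading term. Three examples illustrate the results.
\end{abstract}

\section{Introduction}

A reference prior (Bernardo, 1979) maximizes the mutual information between the parameter and the data. For a regular model with compact parameter space $\Theta\subset\mathbb{R}^d$ and Fisher information $I(\theta)$, Clarke and Barron (1994) showed that the maximum is
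\begin{equation}\label{cb}
\frac d2\log\frac{n}{2\pi e}+\log\int_\Theta|I(\theta)|^{1/2}d\theta+o(1),
\end{equation}
and that it is attained by the Jeffreys prior; see Yang and Combes (2025) for recent extensions. By Shannon's coding theorem, (\ref{cb}) counts the parameter values that maximum likelihood can tell apart, and the Jeffreys prior describes where they lie. A related interpretation is given by Balasubramanian (1997).

Proper scoring rules are used in place of the likelihood when the latter is intractable or not robust; see, for example, Dawid {\em et al.}\ (2016), Bissiri {\em et al.}\ (2016), Jewson and Rossell (2022) and Pacchiardi {\em et al.}\ (2024). Giummol\`e {\em et al.}\ (2019) asked what the reference prior becomes in this setting. Following Ribatet {\em et al.}\ (2012), they adjusted the score so that the posterior has the Godambe information $G(\theta)$ as its asymptotic curvature. Maximizing a divergence between prior and posterior then gave $\pi_G(\theta)\propto|G(\theta)|^{1/2}$. Their calculation returns whichever curvature the posterior has been given, and without the adjustment it yields another prior. It thus leaves open whether a scoring rule has an information content and a reference prior of its own.

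The coding interpretation makes the question precise. If maximum likelihood is replaced by minimum score, the Shannon capacity is replaced by the {\em mismatch capacity} (Merhav {\em et al.}, 1994, Csisz\'ar and Narayan, 1995, Ganti {\em et al.}, 2000). Its value is known only in special cases, even for finite alphabets; see the survey by Scarlett {\em et al.}\ (2020). The general results include lower bounds from random coding (Kaplan and Shamai, 1993, Lapidoth, 1996, Scarlett {\em et al.}, 2016), upper bounds from auxiliary channels (Asadi Kangarshahi and Guill\'en i F\`abregas, 2021), and formulae that require an optimization over all block lengths (Somekh-Baruch, 2015, and, for stochastic decoders, Molina and Guill\'en i F\`abregas, 2026). A sandwich formula also appears in a small-signal expansion of one of the lower bounds (Oizumi {\em et al.}, 2010). We know of no counterpart of (\ref{cb}).

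Our first result is such a counterpart. For a smooth proper scoring rule, the mismatch capacity is given by (\ref{cb}) with $G$ in place of $I$, and only $\pi_G$ attains it. The score is used as it stands, with no calibration. The conditions involve only the score, so the result also covers models for which the Jeffreys prior does not exist. We further show that properness cannot be dropped.

Our second result is Bayesian. We measure the information gained by the uncalibrated posterior in $N$ copies of the experiment, and maximize it over the joint prior and the learning rate. For the logarithmic score this is Bernardo's problem, whatever $N$ is. For other scores $N$ matters, and as $n$ and $N$ grow the average marginal of every asymptotically optimal prior converges to $\pi_G$.

Section 2 fixes notation and conditions. Section 3 contains the capacity theorem and Section 4 its Bayesian form. Examples follow in Section 5 and open problems in Section 6. The proofs are collected in the Appendix.

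\section{Scoring rules}

A scoring rule assigns the loss $S(x;Q)$ to a distribution $Q$ when $x$ is observed. It is proper if $E_PS(X;Q)$ is minimized at $Q=P$. In terms of the density $q$ of $Q$, examples are the logarithmic score $-\log q(x)$, the score $\Delta\log q(x)+\frac12|\nabla\log q(x)|^2$ of Hyv\"arinen (2005), and the Tsallis score $(\gamma-1)\int q^\gamma-\gamma q(x)^{\gamma-1}$, with $\gamma>1$ (Basu {\em et al.}, 1998). Negative composite log-likelihoods are also proper.

\subsection{Minimum score inference}

For a model $\{P_\theta:\theta\in\Theta\}$, measurable in $\theta$, write $S(x;\theta)=S(x;P_\theta)$ and $s(x;\theta)=\partial S(x;\theta)/\partial\theta$. The sensitivity, variability and Godambe matrices are
\[
K(\theta)=E_\theta\frac{\partial s(X;\theta)}{\partial\theta^T},\qquad
J(\theta)=E_\theta\, s(X;\theta)s(X;\theta)^T,\qquad G=KJ^{-1}K .
\]
The minimum score estimator has asymptotic variance $G^{-1}/n$ (Dawid {\em et al.}, 2016). We use the following conditions.

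\begin{itemize}
\item[(C1)] $\Theta\subset\mathbb{R}^d$ is compact and convex, with non-empty interior. The function $S(x;\cdot)$ is three times continuously differentiable. Its derivatives of orders one to three are bounded on $\Theta$ by a function $\psi(x)$ with $\sup_\theta E_\theta\psi(X)^4<\infty$.
\item[(C2)] $E_\theta s(X;\theta)=0$, and $K$ and $J$ are continuous and positive definite on $\Theta$.
\item[(C3)] For each $\rho>0$, the divergence $D(\theta,t)=E_\theta\{S(X;t)-S(X;\theta)\}$ has a positive lower bound on $|t-\theta|\ge\rho$.
\end{itemize}

Condition (C3) is strict properness within the model, in uniform form. The distributions $P_\theta$ need not have densities with respect to a common measure.

Throughout, $|\cdot|$ is the norm of a vector in $\mathbb{R}^d$ or the determinant of a matrix, $\|\cdot\|$ is the Euclidean norm in higher dimensions, and $\KL$ is the Kullback--Leibler divergence. We put
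\[
\pi_G(\theta)=\frac{|G(\theta)|^{1/2}}{\int_\Theta|G(t)|^{1/2}dt},\qquad
c_n=\frac d2\log\frac{n}{2\pi e}+\log\int_\Theta|G(\theta)|^{1/2}d\theta .
\]

\section{The capacity of a scoring rule}

Consider $N$ independent samples, the $j$th consisting of independent observations $x_{j1},\dots,x_{jn}$ from $P_{\theta_j}$. We call $\bth=(\theta_1,\dots,\theta_N)$ a configuration. The total score of a candidate $\bt\in\Theta^N$ is
\[
\bS(\bt)=\sum_{j=1}^N\sum_{i=1}^nS(x_{ji};t_j).
\]
A finite set $\cC\subset\Theta^N$ is {\em $p$-distinguishable} if, for every $\bth\in\cC$,
\[
P_{\bth}\{\bS(\bt)>\bS(\bth)\mbox{ for all }\bt\in\cC,\ \bt\ne\bth\}\ge p .
\]
Let $M_{n,N}(p)$ be the supremum of the cardinalities $\#\cC$ of such sets. The {\em capacity} of the scoring rule is
\[
\Cp_n=\lim_{p\uparrow1}\liminf_{N\to\infty}\frac1N\log M_{n,N}(p).
\]
This is the mismatch capacity of the channel from $\theta$ to a sample of size $n$, with the score as decoding metric. For the logarithmic score it is the Shannon capacity.

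The {\em average marginal} of a distribution on $\Theta^N$ is the mean of its $N$ marginal distributions. That of a set $\cC$ is defined through the uniform distribution on $\cC$.

\begin{theorem}\label{main}
Assume (C1)--(C3). Then, as $n\to\infty$,
\begin{equation}\label{capacity}
\Cp_n=\frac d2\log\frac{n}{2\pi e}+\log\int_\Theta|G(\theta)|^{1/2}d\theta+o(1).
\end{equation}
Moreover, fix $p\in(0,1)$ and let $N=N_n\to\infty$ at any rate.
\begin{itemize}
\item[(a)] $N^{-1}\log M_{n,N}(p)=c_n+o(1)$.
\item[(b)] If the sets $\cC_n$ are $p$-distinguishable and their average marginals converge weakly to $\pi$, then
\[
\limsup_{n\to\infty}\Big(\frac1N\log\#\cC_n-c_n\Big)\le-\KL(\pi,\pi_G).
\]
The bound is attained for every $\pi$ with a positive continuous density.
\item[(c)] If the sets $\cC_n$ are $p$-distinguishable and $N^{-1}\log\#\cC_n=c_n+o(1)$, then their average marginals converge weakly to $\pi_G$.
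\end{itemize}
\end{theorem}

See the Appendix for the proof.

The upper bound does not follow from the data processing inequality. The selected configuration depends on the whole score function of each sample, and this function is often a sufficient statistic, as in Section 5.1. The proof has two parts. Distinguishability forces a nearest neighbour rule, in a Gaussian experiment with variance close to $G^{-1}/n$, to find a configuration near the true one. It also forces the number of such nearby configurations to be small.

For the lower bound, the difficulty is that the score measures distance by $K$, whereas the sampling error is governed by $G$. We use sets that are locally Cartesian products along axes that diagonalize both matrices. On such sets the minimization splits into separate problems, and the incorrect weights of the axes have no effect. Product and superposition codes were used against mismatch by Lapidoth (1996) and Scarlett {\em et al.}\ (2016).

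When (\ref{cb}) also holds, the information lost by using the scoring rule converges to
\begin{equation}\label{loss}
\log\frac{\int_\Theta|I(\theta)|^{1/2}d\theta}{\int_\Theta|G(\theta)|^{1/2}d\theta}.
\end{equation}
Thus an inefficient score loses capacity, while the failure of the identity $K=J$ has in itself no asymptotic cost.

\subsection{Losses that are not proper}

The capacity is defined for any loss $S(x;t)$. Let
\[
\tilde K(\theta,t)=-\frac{\partial}{\partial\theta^T}E_\theta\,s(X;t).
\]
For a proper rule, $\tilde K(\theta,\theta)=K(\theta)$ is symmetric and positive semidefinite. Adding to the loss a function of $t$ alone leaves $\tilde K$ unchanged. We therefore call a loss {\em locally proper} at $\theta$ if $\tilde K(\theta,\theta)$ is symmetric and positive semidefinite.

\begin{theorem}\label{improper}
Let the loss $S$ satisfy (C1). Suppose that $\tilde K$ exists and is continuous on $\Theta\times\Theta$, and that $\KL(P_\theta,P_t)\le C|\theta-t|^2$ for some constant $C$. If $S$ is locally proper at no point of $\Theta$, then
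\[
\limsup_{n\to\infty}\frac{\Cp_n}{\log n}<\frac d2 .
\]
\end{theorem}

See the Appendix for the proof.

For instance, let $X\sim N_2(\theta,I_2)$ and $S(x;t)=|x-Ot|^2/2$, where $O$ is a rotation by an arbitrarily small non-zero angle. Then $\tilde K=O^T$ is not symmetric. A fraction of the leading term is lost, although the unconstrained minimizer of the empirical loss is sufficient.

\section{Reference priors obtained from uncalibrated posteriors}

Let $\Pi$ be any prior on $\Theta^N$ and let $\omega>0$ be a learning rate. The posterior of Bissiri {\em et al.}\ (2016) is
\[
\Pi_\omega(d\bt|x)\propto\exp\{-\omega\bS(\bt)\}\,\Pi(d\bt).
\]
We measure its information gain per sample by the expected log-ratio of posterior to prior at the true configuration,
\begin{equation}\label{T}
T_{n,N}(\Pi,\omega)=-\frac1N\,E\log\int\exp[-\omega\{\bS(\bt)-\bS(\bth)\}]\,\Pi(d\bt),
\end{equation}
where $\bth\sim\Pi$ and the data are drawn from $P_{\bth}$. By (C1) the logarithm is integrable.

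In coding theory, (\ref{T}) is known as a generalized mutual information (Kaplan and Shamai, 1993). When the mutual information is finite, $NT_{n,N}$ equals the mutual information minus the expected divergence between the exact posterior and $\Pi_\omega$. An overconfident posterior is therefore penalized, whereas a divergence between prior and posterior would reward it. For the logarithmic score, $\omega=1$ is optimal, $T_{n,1}$ is Bernardo's functional, and the supremum of $T_{n,N}$ does not depend on $N$.

\begin{theorem}\label{bayes}
Assume (C1)--(C3) and let $N=N_n\to\infty$ at any rate. Then
\[
\sup_{\Pi,\omega}T_{n,N}(\Pi,\omega)=c_n+o(1).
\]
If the average marginals of $\Pi_n$ converge weakly to $\pi$, then, for any $\omega_n>0$,
\[
\limsup_{n\to\infty}\{T_{n,N}(\Pi_n,\omega_n)-c_n\}\le-\KL(\pi,\pi_G),
\]
and the bound is attained for every $\pi$ with a positive continuous density. In particular, if $T_{n,N}(\Pi_n,\omega_n)=c_n+o(1)$, the average marginals of $\Pi_n$ converge weakly to $\pi_G$.
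\end{theorem}

See the Appendix for the proof.

The theorem places no restriction on the competing priors. They may be discrete, dependent across samples, and different for each $n$. The matrix $G$ appears neither in the posterior nor in the criterion.

\subsection{Comparison with a single sample}

A routine Laplace approximation, which the proofs do not use, shows why $N$ is allowed to grow. Take $N=1$, a fixed $\omega$ and a fixed positive continuous prior density $\pi$. For interior $\theta$, the integral in (\ref{T}), multiplied by $n^{d/2}$, converges in law to
\[
\pi(\theta)(2\pi)^{d/2}|\omega K|^{-1/2}\exp(\omega Z^TK^{-1}Z/2),\qquad Z\sim N_d(0,J).
\]
Its logarithm is uniformly integrable by Lemma \ref{expansion}(i) in the Appendix. If $\lambda_1(\theta),\dots,\lambda_d(\theta)$ are the eigenvalues of $K^{-1}J$, it follows that
\begin{equation}\label{single}
T_{n,1}(\pi,\omega)=c_n-\KL(\pi,\pi_G)-\frac12\int_\Theta\sum_{i=1}^d\{\omega\lambda_i-1-\log(\omega\lambda_i)\}\,\pi(\theta)d\theta+o(1).
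\end{equation}
The last integral is positive unless $K=\omega J$ everywhere. The density that maximizes the expansion is
\begin{equation}\label{singleprior}
\pi(\theta)\propto|K(\theta)|^{1/2}\exp\{-\omega\,\mathrm{tr}(K^{-1}J)/2\}.
\end{equation}
Independent priors on $N$ samples give the same value (\ref{single}). Theorem \ref{bayes} shows that dependence in the prior can remove the last integral entirely, and can gain nothing more.

\section{Examples}

\subsection{Hyv\"arinen scoring rule for the von Mises distribution}

Let $p(x|\theta)\propto\exp(\theta\cos x)$ on the circle, with $\theta$ in a compact subinterval of $(0,\infty)$. Then $S(x;\theta)=-\theta\cos x+\frac12\theta^2\sin^2x$. With $A(\theta)=E_\theta\cos X$, integration by parts gives $K=A/\theta$ and $J=2-3A/\theta$; see also Mardia {\em et al.}\ (2016). Hence
\[
\Cp_n=\frac12\log\frac n{2\pi e}+\log\int_\Theta\frac{A(\theta)}{[\theta\{2\theta-3A(\theta)\}]^{1/2}}\,d\theta+o(1).
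\]
The integrand is the prior used by Giummol\`e {\em et al.}\ (2019).

The empirical score function determines the sufficient statistic $\sum_i\cos x_i$. Nevertheless the loss (\ref{loss}) is positive, because $s$ is not an affine function of $\cos x$ and so $G<I$. Also, $\lambda=2\theta/A-3$ is not constant, so (\ref{single}) falls short of $c_n$ for every $\pi$ and $\omega$. The capacity lies strictly between this random coding bound and the Shannon bound.

\subsection{Tsallis scoring rule for normal models}

For a normal mean with unit variance, $G^{-1}=\{1+(\gamma-1)^2/(2\gamma-1)\}^{3/2}$ (Basu {\em et al.}, 1998). On any compact interval, the price of robustness (\ref{loss}) is
\[
\frac34\log\Big\{1+\frac{(\gamma-1)^2}{2\gamma-1}\Big\},
\]
which is $0.031$ nats for $\gamma=1.25$.

For a normal scale parameter, $K\propto\sigma^{-\gamma-1}$ and $J\propto\sigma^{-2\gamma}$. The single-sample solution (\ref{singleprior}) has the form $\sigma^{-(\gamma+1)/2}\exp(-c\,\omega\,\sigma^{1-\gamma})$, with $c>0$. It depends on the learning rate and on the unit of measurement. Theorem \ref{bayes} gives the invariant prior $1/\sigma$.

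\subsection{Quadratic scoring rule for a model without a likelihood}

Let $X=\theta Y$, where $\theta\in[1,2]$ and $Y$ equals $1/2$ or $3/2$ with equal probabilities. One observation determines $\theta$. The mutual information is then infinite for every continuous prior, and Bernardo's criterion cannot choose among them. The score $S(x;t)=(x-t)^2/2$ satisfies (C1)--(C3), with $G=4/\theta^2$. Therefore
\[
\Cp_n=\frac12\log\frac n{2\pi e}+\log(2\log2)+o(1),\qquad\pi_G(\theta)\propto1/\theta .
\]

\section{Conclusions}

The Godambe prior is related to a smooth proper scoring rule in the same way as the Jeffreys prior is related to the likelihood. It is the unique limiting distribution that attains the capacity, and the Godambe volume of $\Theta$ gives the constant term of that capacity. This supports the proposal of Giummol\`e {\em et al.}\ (2019) independently of their curvature adjustment. Some calibration is still needed if credible sets from a single sample are to have the correct coverage.

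We have assumed a compact parameter space and a smooth score, and we give no rate for the remainder in (\ref{capacity}). All components of $\theta$ are treated as being of interest. It remains open whether the ordered reference priors of Berger and Bernardo (1992) have a similar characterization for scoring rules.

\section*{Appendix}

The letter $C$ denotes a constant that may change from line to line. It never depends on $n$, $N$, the parameter values, or the small quantities $\varepsilon,\beta,\rho,\eta$. ``For large $n$ and $N$'' means for $n\ge n_0$ and $N\ge N_0$, with no relation between the two. Conditions (C1)--(C3) are in force, except in the proof of Theorem \ref{improper}. Let $\kappa_0>0$ be a lower bound for the eigenvalues of $K$ and of $K^{-1}J$ on $\Theta$.

\subsection*{Proof of Theorem \ref{main}}

The proof uses four lemmas. The first approximates the score, the next two give the upper bound, and the last gives the lower bound.

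For one sample from $P_\theta$, put
\[
F(t)=\sum_{i=1}^n\{S(X_i;t)-S(X_i;\theta)\},\qquad\xi=n^{-1/2}\sum_{i=1}^ns(X_i;\theta),\qquad u=\sqrt n(t-\theta).
\]

\begin{lemma}\label{expansion}
(i) There are a constant $\kappa>0$ and functions $B,R\ge0$ of the sample, with $E(|\xi|^4+B^2+R^2)\le C$, such that
\[
\kappa|u|^2-R\le F(t)\le\xi^Tu+B|u|^2\qquad\mbox{for all }t\in\Theta .
\]
(ii) Given $\varepsilon,\beta>0$, there are $\rho>0$ and $n_0$ with the following property. If $n\ge n_0$, $\tau\in\Theta$ and $|\theta-\tau|\le\rho$, the sample can be coupled with $Z\sim N_d(0,J(\tau))$ and $r\ge0$ so that $E|\xi-Z|^2\le\beta$, $Er\le\beta$, $Er^2\le C/\varepsilon^2$ and
\begin{equation}\label{sandwich}
\Big|F(t)-Z^Tu-\frac12u^TK(\tau)u\Big|\le\frac\varepsilon2u^TK(\tau)u+r
\end{equation}
for all $t\in\Theta$ with $|t-\tau|\le\rho$.
\end{lemma}

\begin{proof}
(i) Let $\bar\psi$ be the sample mean of $\psi$. The upper bound is Taylor's formula, with $B=C\bar\psi$. Taylor's formula and (C2)--(C3) also give $D(\theta,t)\ge2\kappa|t-\theta|^2$ for some $\kappa>0$. Let
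\[
W=\sup_{t\in\Theta}\Big|n^{-1/2}\sum_{i=1}^n\{s(X_i;t)-E_\theta s(X;t)\}\Big| .
\]
The components of $s(\cdot\,;t)$ are bounded by $\psi$ and are $C\psi$-Lipschitz in $t$, so they have a finite uniform entropy integral. For such a class, $EW^4\le CE_\theta\psi^4$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Since $F(t)\ge2\kappa|u|^2-W|u|$, we may take $R=W^2/(4\kappa)$.

(ii) Along any sequence $\theta_n\to\theta$, Lyapunov's theorem shows that $\xi$ converges in law to $N_d(0,J(\theta))$, together with its second moments. Hence the convergence holds in the quadratic Wasserstein distance, and by compactness it is uniform in $\theta$. As $J$ is uniformly continuous, there are couplings for which $E|\xi-Z|^2\to0$ uniformly as $n\to\infty$ and $\rho\to0$.

Let $\Delta$ be the norm of the centred sample mean of the Hessians at $\theta$, plus $C|\bar\psi-E\bar\psi|$. Then $E\Delta^4\le C/n^2$. Put $\varepsilon'=\varepsilon\kappa_0/6$. For small $\rho$, Taylor's formula and the continuity of $K$ give
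\[
\Big|F(t)-Z^Tu-\frac12u^TK(\tau)u\Big|\le|\xi-Z||u|+(\Delta+\varepsilon')|u|^2 .
\]
Now use $|\xi-Z||u|\le\varepsilon'|u|^2+|\xi-Z|^2/\varepsilon'$, $\Delta\le\varepsilon'+\Delta^2/\varepsilon'$ and $|u|^2\le4n\rho^2$. We obtain (\ref{sandwich}) with
\[
r=(|\xi-Z|^2+4n\rho^2\Delta^2)/\varepsilon',
\]
which has the stated moments for small $\rho$ and large $n$.
\end{proof}

From now on a subscript $j$ refers to the $j$th sample, and couplings are made independently across samples. The vectors $\xi$, $Z$ and $u$ are stacked in $\mathbb{R}^{Nd}$. We identify a configuration with the {\em point} $h=\sqrt n\,\bth$. Note that subsets of a $p$-distinguishable set are $p$-distinguishable.

\begin{lemma}\label{local}
Given $p,\varepsilon>0$, there is $\eta>0$ such that, for large $n$ and $N$, a $p$-distinguishable set has at most $e^{\varepsilon N}$ points in any ball of radius $\eta\sqrt N$.
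\end{lemma}

\begin{proof}
{\em Step 1: balls of constant radius.} Fix an integer $k>2/p$. We show that, for some $r_0>0$ and large $n$, no ball of radius $r_0$ contains $k$ points.

Suppose that it contains $h^1,\dots,h^k$. Whichever of them is true, Lemma \ref{expansion}(ii) couples the data with a vector $Z$ of the same law, with blocks $N_d(0,J(\theta^1_j))$. Let $h^a$ be true and $u=h^b-h^a$, with $b\ne a$. By Lemma \ref{expansion}(i),
\[
\bS(\bth^b)-\bS(\bth^a)\le Z^Tu+Y,\qquad Y=|(\xi-Z)^Tu|+\sum_jB_j|u_j|^2 .
\]
The blocks of $\xi-Z$ are independent and centred, so $EY\le(\sqrt\beta+Cr_0)\|u\|$. The density of $Z^Tu/\|u\|$ is bounded by $C$. Thus, for any $\alpha>0$,
\begin{align*}
P\{\bS(\bth^b)>\bS(\bth^a),\ Z^Tu\le0\}
&\le P(|Z^Tu|\le\alpha\|u\|)+P(Y>\alpha\|u\|)\\
&\le C\alpha+(\sqrt\beta+Cr_0)/\alpha .
\end{align*}
Choose $\alpha$, and then $\beta$ and $r_0$, so that this is at most $k^{-2}$. Then
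\[
p\le P(Z^Th^b>Z^Th^a\mbox{ for all }b\ne a)+1/k .
\]
The events on the right are disjoint as $a$ varies. Summing over $a$ gives $kp\le2$, a contradiction.

By greedy selection, any $p$-distinguishable set therefore has a subset, containing at least a fraction $1/k$ of its points, whose mutual distances exceed $r_0$. It suffices to count the points of such a separated set.

\medskip
{\em Step 2: each Voronoi cell contains a fixed fraction of a cube.} For one sample, let $\xi'=\xi1\{|\xi|\le R_0\}$. Since $E|\xi|^4\le C$, a fixed large $R_0$ gives $J'=E\xi\xi'^T\ge J(\theta)/2$. The function $g=J'^{-1}(\xi'-E\xi')$ then satisfies
\[
|g|\le C,\qquad Eg=0,\qquad E\xi g^T=I_d .
\]
Let $\zeta$ be uniform on $[-\nu,\nu]^d$, with the constant $\nu>0$ so small that $|g^T\zeta|\le1$. Given $\zeta$, draw the sample from the density $1+g^T\zeta$ with respect to $P_\theta^n$. The marginal law of the sample is still $P_\theta^n$, while
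\[
E(\xi|\zeta)=\zeta,\qquad E(|\xi|^2+B\,|\,\zeta)\le C .
\]

Do this independently for the $N$ samples, with true point $h$, and let $b>0$. Suppose that the stacked vector $\zeta$ satisfies $\zeta^Tu\le-b\|u\|^2$ for some other point $h+u$. Conditionally on $\zeta$, this $u$ is fixed. By Lemma \ref{expansion}(i) and Markov's inequality, the conditional probability that $h$ has the smallest score is at most
\[
P\Big\{(\xi-\zeta)^Tu+\sum_jB_j|u_j|^2>b\|u\|^2\,\Big|\,\zeta\Big\}\le\frac{C(1+1/r_0)}{b}.
\]
Fix $b$ so that this is at most $p/2$. By distinguishability, with probability at least $p/2$ there is no such $u$. This means that $h-\zeta/(2b)$ is strictly closer to $h$ than to any other point. Hence, with $\nu'=\nu/(2b)$ and $\mathcal{Q}=[-\nu',\nu']^{Nd}$, the open Voronoi cell of $h$ contains at least a fraction $p/2$ of $h+\mathcal{Q}$.

\medskip
{\em Step 3: comparison of volumes.} For the points within $\eta\sqrt N$ of $y$, these disjoint pieces all lie within $\eta\sqrt N$ of $y+\mathcal{Q}$. That neighbourhood has volume at most
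\[
e^{\eta N}\int\exp\{-\dist(z,\mathcal{Q})^2/\eta\}\,dz=e^{\eta N}(2\nu'+\sqrt{\pi\eta})^{Nd}.
\]
The original set therefore has at most $(2k/p)\exp[N\{\eta+d\sqrt{\pi\eta}/(2\nu')\}]$ points in the ball. Since $k$ and $\nu'$ do not depend on $\eta$, the lemma follows.
\end{proof}

\begin{lemma}\label{upper}
Let $p,\delta>0$ and let $f$ be continuous on $\Theta$. For large $n$ and $N$, every $p$-distinguishable set $\cC$, with average marginal $\bar\pi$, satisfies
\begin{equation}\label{dual}
\frac1N\log\#\cC+\int f\,d\bar\pi\le c_n+\log\int e^fd\pi_G+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and take $\eta$ from Lemma \ref{local}. Put $\beta=p\varepsilon\kappa_0\eta^2/8$ and take $\rho$ from Lemma \ref{expansion}(ii). Partition $\Theta$ into finitely many cells of diameter at most $\rho$, with positive volume and null boundary, on which $f$ and $\log|G|$ oscillate by at most $\varepsilon$. The Voronoi cells of a fine net will do.

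Fix a sequence of cells $A_1,\dots,A_N$ and let $\cC'=\cC\cap(A_1\times\dots\times A_N)$. Choose $\tau_j\in A_j$ and write $K_j=K(\tau_j)$, $G_j=G(\tau_j)$ and $\|u\|_K^2=\sum_ju_j^TK_ju_j$. Define $\|u\|_G$ in the same way. For $y\in\mathbb{R}^{Nd}$, let $\hat h(y)$ be the point of $\cC'$ nearest to $y$ in $\|\cdot\|_K$, with ties broken in a fixed order.

Let $h\in\cC'$ be true. Take $Z_j$ and $r_j$ from Lemma \ref{expansion}(ii), and define
\[
Y_j=h_j-(1+2\varepsilon)^{-1}K_j^{-1}Z_j\ \sim\ N_d\big(h_j,(1+2\varepsilon)^{-2}G_j^{-1}\big).
\]
Put $u=\hat h(Y)-h$. The inequality $\|\hat h(Y)-Y\|_K\le\|h-Y\|_K$ can be written as
\[
Z^Tu+\frac{1+2\varepsilon}2\|u\|_K^2\le0 .
\]
On the event that $h$ has the smallest score, (\ref{sandwich}) then gives
\[
0\le Z^Tu+\frac{1+\varepsilon}2\|u\|_K^2+\sum_jr_j\le-\frac\varepsilon2\|u\|_K^2+\sum_jr_j .
\]
By Markov's inequality, $\sum_jr_j\le4\beta N/p$ except with probability $p/4$. Hence $\|u\|\le\eta\sqrt N$ with probability at least $3p/4$.

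The variable $(1+2\varepsilon)^2\|Y-h\|_G^2$ is $\chi^2_{Nd}$. So, for large $N$, the vector $Y$ falls with probability at least $p/2$ in the set
\[
E_h=\big\{y:\ \|\hat h(y)-h\|\le\eta\sqrt N,\ \ (1-\varepsilon)Nd\le(1+2\varepsilon)^2\|y-h\|_G^2\le2Nd\big\}.
\]
Bounding the density of $Y$ on this set, we obtain
\begin{equation}\label{vol1}
\vol(E_h)\ge\frac p2\,e^{-3\varepsilon Nd}\prod_j(2\pi e)^{d/2}|G_j|^{-1/2}.
\end{equation}

By Lemma \ref{local}, applied to the ball centred at $\hat h(y)$, each $y$ belongs to at most $e^{\varepsilon N}$ of the sets $E_h$. On their union, $\sum_j\dist(y_j,\sqrt nA_j)^2\le CN$. Consequently
\begin{equation}\label{vol2}
\sum_{h\in\cC'}\vol(E_h)\le e^{C\varepsilon N}\prod_j\int_{\mathbb{R}^d}\exp\{-\varepsilon\,\dist(z,\sqrt nA_j)^2\}\,dz .
\end{equation}
By dominated convergence, the $j$th integral is $n^{d/2}\{\vol(A_j)+o(1)\}$, uniformly over the finitely many cells. For large $n$ and $N$, (\ref{vol1}) and (\ref{vol2}) yield
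\[
\#\cC'\le e^{N(c_n+C\varepsilon)}\prod_j\pi_G(A_j).
\]
Summing over all sequences of cells gives
\[
\sum_{\bth\in\cC}\exp\Big\{\sum_jf(\theta_j)\Big\}\le e^{N(c_n+C\varepsilon)}\Big(\int e^fd\pi_G\Big)^N .
\]
By Jensen's inequality, the left side is at least $\#\cC\cdot\exp(N\int f\,d\bar\pi)$. Taking $\varepsilon$ small proves (\ref{dual}).
\end{proof}

\begin{lemma}\label{lower}
Let $\pi$ be a positive continuous density on $\Theta$ and let $\delta>0$. There are $\mu>0$ and a sequence $e_N\to0$ such that, for large $n$ and $N$, some set $\cC\subset\Theta^N$ has the following properties.
\begin{itemize}
\item[(i)] $N^{-1}\log\#\cC\ge c_n-\KL(\pi,\pi_G)-\delta$.
\item[(ii)] Its average marginal is within Prokhorov distance $\delta$ of $\pi$.
\item[(iii)] Distinct elements satisfy $n\|\bt-\bth\|^2\ge\mu N$.
\item[(iv)] For each $\bth\in\cC$, with $P_{\bth}$-probability at least $1-e_N$, every other $\bt\in\cC$ satisfies $\bS(\bt)-\bS(\bth)\ge\mu N$.
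\end{itemize}
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1/4)$, put $\beta=\varepsilon\kappa_0/8$, and take $\rho$ from Lemma \ref{expansion}(ii). Decrease $\rho$ so that $\rho\le\varepsilon$ and so that $\log\pi$ and $\log|G|$ oscillate by at most $\varepsilon$ on sets of diameter $\rho$.

\medskip
{\em Step 1: cells.} Choose finitely many disjoint closed cubes in $\Theta$, of diameter at most $\rho$ and total $\pi$-mass greater than $1-\varepsilon$. For a cube with centre $\tau$, choose a matrix $Q$ such that
\[
Q^TG(\tau)Q=I_d,\qquad Q^TK(\tau)Q=\Lambda,
\]
with $\Lambda$ diagonal. The diagonal entries of $\Lambda$ are the eigenvalues of $K^{-1}J$. Since $J=KG^{-1}K$, we also have $Q^TJ(\tau)Q=\Lambda^2$.

For a small common $\ell>0$, pack each cube with disjoint translates of $Q[0,\ell]^d$, so that the total $\pi$-mass of the translates still exceeds $1-\varepsilon$. Call them $A_a=b_a+Q_a[0,\ell]^d$, $a=1,\dots,L$, with associated $\tau_a$ and $\Lambda_a$. They are compact and disjoint, so their mutual distances are at least some $\rho'>0$.

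Let $w_a\propto\pi(A_a)$ be a probability vector, with entropy $H(w)$. From $\vol(A_a)=\ell^d|G(\tau_a)|^{-1/2}$ we get
\begin{equation}\label{entropy}
H(w)+d\log\ell=\log\int_\Theta|G|^{1/2}d\theta-\KL(\pi,\pi_G)+O(\varepsilon).
\end{equation}

{\em Step 2: sequences of cells.} Take integers $k_a$ with sum $N$ and $|k_a-w_aN|\le1$. There are $e^{NH(w)+o(N)}$ sequences in $\{1,\dots,L\}^N$ in which each label $a$ occurs $k_a$ times. For small $\alpha>0$, a Hamming ball of radius $\alpha N$ has at most $e^{\varepsilon N/2}$ elements. For large $N$, greedy selection therefore gives a set $\mathcal{O}$ of at least $e^{N\{H(w)-\varepsilon\}}$ such sequences, any two differing in at least $\alpha N$ places.

\medskip
{\em Step 3: sets for one axis.} This step is the classical random coding argument for Gaussian noise (see Poltyrev, 1994). Let $m$ be the smallest integer not below $\{(1-3\varepsilon)\ell\sqrt{n/(2\pi e)}\}^k$, with $n$ so large that the base exceeds one. We claim that, for large $k$, there is a set $\mathcal{D}_k\subset[0,\ell\sqrt n]^k$ of $m$ points, at mutual distances at least $\sqrt k$, with the following property. If $y\in\mathcal{D}_k$ and $z\sim N_k(0,I_k)$, then
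\begin{equation}\label{axis}
z^Tv+\frac{1-2\varepsilon}2\|v\|^2\ge0\qquad\mbox{for all }v\in\mathcal{D}_k-y,
\end{equation}
with probability tending to one as $k\to\infty$, uniformly in $y$ and $n$.

Put $\sigma=(1-2\varepsilon)^{-1}$ and fix $\sigma'$ with $\sigma<\sigma'<(1-3\varepsilon)^{-1}$. Condition (\ref{axis}) says that $y$ is a nearest point to $y-\sigma z$. Draw $2m$ independent uniform points in $[0,\ell\sqrt n]^k$. Define the error of a point to be one if another point lies within $\sigma'\sqrt k$ of it, and otherwise to be the probability that (\ref{axis}) fails. A ball of radius $\sigma'\sqrt k$ has volume at most $(2\pi e\sigma'^2)^{k/2}$. The expected error is thus at most
\[
P(\sigma\|z\|>\sigma'\sqrt k)+8\{(1-3\varepsilon)\sigma'\}^k,
\]
which tends to zero. Choose a realization whose average error is no larger, and keep the $m$ points with the smallest errors. This proves the claim.

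\medskip
{\em Step 4: the configurations.} An element of $\cC$ is specified by a sequence $(a_j)\in\mathcal{O}$ and by vectors $y^{a,i}\in\mathcal{D}_{k_a}$, for $a\le L$ and $i\le d$. If $j$ is the $l$th position with label $a$, put
\[
\theta_j=b_a+n^{-1/2}Q_a(y_l^{a,1},\dots,y_l^{a,d})^T\in A_a .
\]
For small $\varepsilon$, (i) follows from (\ref{entropy}). Property (ii) holds because the average marginal gives mass $k_a/N$ to $A_a$. Property (iii) follows from the separation of $\mathcal{D}_k$, of $\mathcal{O}$ and of the cells.

For (iv), apply Lemma \ref{expansion} to sample $j$ with $\tau=\tau_{a_j}$. The vectors $\Lambda_{a_j}^{-1}Q_{a_j}^TZ_j$ are standard normal. Collect their $i$th components over the positions with label $a$ into $z^{a,i}\sim N_{k_a}(0,I_{k_a})$. Consider the event on which (\ref{axis}) holds for all $Ld$ pairs $(y^{a,i},z^{a,i})$ and
\[
\sum_jR_j\le CN,\qquad\sum_{j:a_j=a}r_j\le2\beta k_a\quad\mbox{for every }a.
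\]
By Step 3 and Chebyshev's inequality, its probability tends to one as $N\to\infty$, uniformly in $\bth$ and large $n$. We work on this event and take $\bt\ne\bth$.

If $\bt$ has a different sequence of labels, Lemma \ref{expansion}(i) gives
\[
\bS(\bt)-\bS(\bth)\ge\kappa n\rho'^2\alpha N-CN\ge N
\]
for large $n$. Suppose that it has the same labels, and let $v^{a,i}$ be the differences between its vectors and the $y^{a,i}$. A label $a$ for which all the $v^{a,i}$ vanish contributes exactly zero to $\bS(\bt)-\bS(\bth)$. By (\ref{sandwich}) and (\ref{axis}), any other label contributes at least
\[
\sum_{i=1}^d(\Lambda_a)_{ii}\Big\{(z^{a,i})^Tv^{a,i}+\frac{1-\varepsilon}2\|v^{a,i}\|^2\Big\}-2\beta k_a
\ge\frac{\varepsilon\kappa_0}2k_a-2\beta k_a=\frac{\varepsilon\kappa_0}4k_a .
\]
Since $k_a/N\to w_a>0$, this proves (iv).
\end{proof}

We can now prove the theorem. Lemma \ref{upper} with $f=0$ and Lemma \ref{lower} with $\pi=\pi_G$ give (a). They also give (\ref{capacity}), because the thresholds on $n$ do not depend on $N$ and $e_N\to0$.

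For the inequality in (b), pass to the limit in (\ref{dual}) and use the Donsker--Varadhan formula
\[
\KL(\pi,\pi_G)=\sup_{f\ \mathrm{continuous}}\Big\{\int f\,d\pi-\log\int e^fd\pi_G\Big\}.
\]
The bound is attained by the sets of Lemma \ref{lower}, with $\delta=\delta_n\to0$ slowly enough. Finally, under the hypothesis of (c), part (b) shows that every weak limit point of the average marginals is $\pi_G$. Since $\Theta$ is compact, (c) follows. \hfill$\Box$

\subsection*{Proof of Theorem \ref{improper}}

We show that a distinguishable set has a fixed deficit of entropy at every scale.

\medskip
{\em Step 1: cycles.} For $\tau\in\Theta$ and $v^0,\dots,v^{k-1}\in\mathbb{R}^d$, with $v^k=v^0$, put
\[
\Gamma_\tau(v^0,\dots,v^{k-1})=\sum_{i=0}^{k-1}(v^{i+1}-v^i)^T\tilde K(\tau,\tau)v^i .
\]
This sum is unchanged by a common translation of the points. It is positive for some cycle of distinct points, since a linear map is cyclically monotone only if it is symmetric and positive semidefinite (Rockafellar, 1970, Section 24). Indeed, two points suffice if $v^T\tilde Kv<0$ for some $v$, and a suitably oriented regular polygon with many vertices suffices if $\tilde K$ is not symmetric.

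Scale this cycle into the open unit cube and centre small disjoint congruent cubes at its vertices. Let $\phi$ translate each small cube onto the next one and fix all other points. Then $\phi$ preserves the uniform distribution on $[0,1)^d$. If $V$ has this distribution and $k$ is a multiple of the length of the cycle, then $\phi^k$ is the identity and $E\Gamma_\tau(V,\phi V,\dots,\phi^{k-1}V)>0$. By continuity and compactness, finitely many such maps serve for all $\tau$. There are thus a common $k$ and a constant $\kappa_1>0$ such that each $\tau$ has a map $\phi_\tau$ with
\begin{equation}\label{cycle}
E\Gamma_\tau(V,\phi_\tau V,\dots,\phi_\tau^{k-1}V)\ge\kappa_1 .
\end{equation}

Let $\theta^0,\dots,\theta^{k-1}\in\Theta$ be within distance $O(\varepsilon)$ of $\tau$, and let $\theta^k=\theta^0$. Integrating $\tilde K$ along segments gives
\[
D(\theta^i,\theta^{i+1})=D(\tau,\theta^{i+1})-D(\tau,\theta^i)-(\theta^{i+1}-\theta^i)^T\tilde K(\tau,\tau)(\theta^i-\tau)+o(\varepsilon^2),
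\]
uniformly as $\varepsilon\to0$. Summing around the cycle,
\begin{equation}\label{cyclesum}
\sum_iD(\theta^i,\theta^{i+1})=-\Gamma_\tau(\theta^0,\dots,\theta^{k-1})+o(\varepsilon^2).
\end{equation}

{\em Step 2: entropy at one scale.} Let $\cC$ be $1/2$-distinguishable. Under $P_{\bth}$, the difference $\bS(\bt)-\bS(\bth)$ has mean $n\sum_jD(\theta_j,t_j)$ and variance at most $CnN$. By Chebyshev's inequality,
\begin{equation}\label{pair}
\frac1N\sum_jD(\theta_j,t_j)\ge-CN^{-1/2}\qquad\mbox{for all }\bth,\bt\in\cC .
\end{equation}

Let $U$ be uniform on $\cC$. For an integer $q\ge2$, let $[U]_l$ be the sequence of grid cubes of side $q^{-l}$ that contain $U_1,\dots,U_N$. We claim that there are $q$, $l_0$ and $\delta>0$, not depending on $n$, such that for each $l\ge l_0$ and all sufficiently large $N$,
\begin{equation}\label{deficit}
H([U]_{l+1}\,|\,[U]_l)\le N(d\log q-\delta).
\end{equation}

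If this fails, condition on a value of $[U]_l$ for which the entropy of $[U]_{l+1}$ exceeds the right side. The law of $[U]_{l+1}$ then has divergence at most $\delta N$ from the uniform product law on the subcubes. By the inequality of Marton (1986), the two laws can be coupled so that the expected fraction of differing coordinates is at most $\sqrt{\delta/2}$. Let $Y_j\in[0,1)^d$ be the rescaled position of $U_j$ in its cube of level $l$. It follows that $U$ can be coupled with independent uniform $V_1,\dots,V_N$ so that
\[
\frac1N\sum_jE|Y_j-V_j|\le\sqrt d\,(q^{-1}+\sqrt\delta).
\]

Choose $\tau_j\in\Theta$ in the $j$th cube. For each $i$, the vector $(\phi_{\tau_j}^iV_j)_j$ has the same law as $(V_j)_j$. We may therefore construct random elements $U^0,\dots,U^{k-1}$ of $\cC$, conditionally independent given $(V_j)_j$, with $U^i$ coupled as above to $(\phi_{\tau_j}^iV_j)_j$. Put $U^k=U^0$. Since $\Gamma_\tau$ is Lipschitz on the unit cube, (\ref{cycle}) and (\ref{cyclesum}) give
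\[
\sum_iE\,\frac1N\sum_jD(U_j^i,U_j^{i+1})\le-q^{-2l}\{\kappa_1-C(q^{-1}+\sqrt\delta)-o(1)\},
\]
where $o(1)$ refers to $l\to\infty$. For suitable $q$, $\delta$ and $l_0$, the right side is at most $-q^{-2l}\kappa_1/2$. This contradicts (\ref{pair}) for large $N$, and proves (\ref{deficit}).

\medskip
{\em Step 3: summing over scales.} Fix a large $n$ and put $l_1=\lceil\log_q\sqrt n\,\rceil$. Configurations with the same value of $[U]_{l_1}$ generate data laws whose mutual divergences are at most $CN$. By Fano's inequality, there are at most $e^{CN}$ of them in $\cC$. The chain rule and (\ref{deficit}) now give, for large $N$,
\[
\frac1N\log\#\cC\le C+l_1(d\log q-\delta)\le\Big(\frac d2-\frac{\delta}{2\log q}\Big)\log n+C .
\]
The same bound holds for $\Cp_n$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{bayes}}

{\em Upper bound.} Fix $\delta>0$ and a continuous $f$. We show that, for large $n$ and for all $N$, $\Pi$ and $\omega$,
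\begin{equation}\label{Tdual}
T_{n,N}(\Pi,\omega)+\int f\,d\bar\pi\le c_n+\log\int e^fd\pi_G+3\delta,
\end{equation}
where $\bar\pi$ is the average marginal of $\Pi$. Write $T=T_{n,N}(\Pi,\omega)$. As $c_n\to\infty$, we may assume that $T>\delta$.

We use the standard random coding bound (Kaplan and Shamai, 1993). Let $m=\lceil e^{kN(T-\delta)}\rceil$ and draw $2m$ configurations of length $kN$ independently from $\Pi^{\otimes k}$. Condition on the true configuration $\bth$ and on the data. By Markov's inequality, any other configuration has a score not exceeding $\bS(\bth)$ with probability at most
\[
\int\exp[-\omega\{\bS(\bt)-\bS(\bth)\}]\,\Pi^{\otimes k}(d\bt).
\]
The logarithm of this integral is a sum of $k$ independent, identically distributed terms with mean $-NT$. By the law of large numbers, the integral is at most $e^{-kN(T-\delta/2)}$ with probability tending to one. A union bound shows that the expected error probability tends to zero as $k\to\infty$.

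Count it also as an error if the average of $f$ over the coordinates of $\bth$ is below $\int f\,d\bar\pi-\delta$. The expected error still tends to zero. Keep the best half of a good realization. For large $k$, this gives $m$ distinct configurations that form a $1/2$-distinguishable set, on each of which the average of $f$ is at least $\int f\,d\bar\pi-\delta$. Lemma \ref{upper}, with $kN$ in place of $N$, yields (\ref{Tdual}).

\medskip
{\em Lower bound.} Let $\Pi$ be uniform on the set $\cC$ of Lemma \ref{lower}. Then
\[
NT_{n,N}(\Pi,\omega)=\log\#\cC-E\log(1+W_\omega),\qquad
W_\omega=\sum_{\bt\ne\bth}e^{-\omega\{\bS(\bt)-\bS(\bth)\}} .
\]
By Lemma \ref{lower}(iii), the open balls of radius $\sqrt{\mu N}/2$ around the vectors $u=\sqrt n(\bt-\bth)$ are disjoint. Each has volume at least $(\mu/d)^{Nd/2}$, and each $z$ in the ball around $u$ satisfies $\|z\|^2\le2\|u\|^2+\mu N/2$. Comparison with $\int e^{-\kappa\|z\|^2/2}dz$ gives
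\[
\sum_{\bt\in\cC}e^{-\kappa\|u\|^2}\le e^{C_1N},
\]
where $C_1>0$ depends on $\mu$ but not on $n$ or $N$. By Lemma \ref{expansion}(i),
\begin{equation}\label{W}
W_\omega\le\exp\Big(C_1N+\omega\sum_jR_j\Big)\qquad\mbox{for }\omega\ge1 .
\end{equation}

Consider the event on which the conclusion of Lemma \ref{lower}(iv) holds and $\sum_jR_j\le CN$. On this event,
\[
W_\omega\le e^{-(\omega-1)\mu N}W_1\le1
\]
for a sufficiently large $\omega$ that does not depend on $n$ or $N$. The complement has probability tending to zero as $N\to\infty$, uniformly in $\bth$ and large $n$. By (\ref{W}), the bound $ER_j^2\le C$ and the Cauchy--Schwarz inequality, $E\log(1+W_\omega)=o(N)$. Hence, for large $n$ and $N$,
\begin{equation}\label{Tlower}
T_{n,N}(\Pi,\omega)\ge c_n-\KL(\pi,\pi_G)-2\delta,
\end{equation}
and the average marginal of $\Pi$ is within $\delta$ of $\pi$.

The assertions now follow as at the end of the proof of Theorem \ref{main}, with (\ref{Tdual}) and (\ref{Tlower}) in place of Lemmas \ref{upper} and \ref{lower}. \hfill$\Box$

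\section*{References}

\begin{description}
\item Asadi Kangarshahi, E., Guill\'en i F\`abregas, A. (2021). A single-letter upper bound to the mismatch capacity. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 67}, 2013--2033.
\item Balasubramanian, V. (1997). Statistical inference, Occam's razor, and statistical mechanics on the space of probability distributions. {\em Neural Computation}, {\bf 9}, 349--368.
\item Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. {\em Biometrika}, {\bf 85}, 549--559.
\item Berger, J.O., Bernardo, J.M. (1992). On the development of reference priors. In {\em Bayesian Statistics} 4, 35--60. Oxford Univ.\ Press.
\item Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 41}, 113--147.
\item Bissiri, P.G., Holmes, C.C., Walker, S.G. (2016). A general framework for updating belief distributions. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 78}, 1103--1130.
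\item Clarke, B.S., Barron, A.R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. {\em J.\ Statist.\ Plann.\ Inf.}, {\bf 41}, 37--60.
\item Csisz\'ar, I., Narayan, P. (1995). Channel capacity for a given decoding metric. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 41}, 35--43.
\item Dawid, A.P., Musio, M., Ventura, L. (2016). Minimum scoring rule inference. {\em Scand.\ J.\ Statist.}, {\bf 43}, 123--138.
\item Ganti, A., Lapidoth, A., Telatar, \.I.E. (2000). Mismatched decoding revisited: general alphabets, channels with memory, and the wide-band limit. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 46}, 2315--2328.
\item Giummol\`e, F., Mameli, V., Ruli, E., Ventura, L. (2019). Objective Bayesian inference with proper scoring rules. {\em TEST}, {\bf 28}, 728--755. arXiv:1711.10819.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. {\em J.\ Mach.\ Learn.\ Res.}, {\bf 6}, 695--709.
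\item Jewson, J., Rossell, D. (2022). General Bayesian loss function selection and the use of improper models. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 84}, 1640--1665.
\item Kaplan, G., Shamai, S. (1993). Information rates and error exponents of compound channels with application to antipodal signaling in a fading environment. {\em Arch.\ Elektron.\ \"Ubertragungstech.}, {\bf 47}, 228--239.
\item Lapidoth, A. (1996). Mismatched decoding and the multiple-access channel. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 42}, 1439--1452.
\item Mardia, K.V., Kent, J.T., Laha, A.K. (2016). Score matching estimators for directional distributions. arXiv:1604.08470.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 32}, 445--446.
\item Merhav, N., Kaplan, G., Lapidoth, A., Shamai, S. (1994). On information rates for mismatched decoders. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 40}, 1953--1967.
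\item Molina, F., Guill\'en i F\`abregas, A. (2026). Mismatch capacity under stochastic decoding. arXiv:2604.17964.
\item Oizumi, M., Ishii, T., Ishibashi, K., Hosoya, T., Okada, M. (2010). Mismatched decoding in the brain. {\em J.\ Neurosci.}, {\bf 30}, 4815--4826.
\item Pacchiardi, L., Khoo, S., Dutta, R. (2024). Generalized Bayesian likelihood-free inference. {\em Electr.\ J.\ Statist.}, {\bf 18}. arXiv:2104.03889.
\item Poltyrev, G. (1994). On coding without restrictions for the AWGN channel. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 40}, 409--417.
\item Ribatet, M., Cooley, D., Davison, A.C. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. {\em Statist.\ Sin.}, {\bf 22}, 813--845.
\item Rockafellar, R.T. (1970). {\em Convex Analysis}. Princeton Univ.\ Press.
\item Scarlett, J., Guill\'en i F\`abregas, A., Somekh-Baruch, A., Martinez, A. (2020). Information-theoretic foundations of mismatched decoding. {\em Found.\ Trends Commun.\ Inform.\ Theory}, {\bf 17}, 149--401.
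\item Scarlett, J., Martinez, A., Guill\'en i F\`abregas, A. (2016). Multiuser random coding techniques for mismatched decoding. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 62}, 3950--3970.
\item Somekh-Baruch, A. (2015). A general formula for the mismatch capacity. {\em IEEE Trans.\ Inform.\ Theory}, {\bf 61}, 4554--4568.
\item van der Vaart, A.W., Wellner, J.A. (1996). {\em Weak Convergence and Empirical Processes}. Springer, New York.
\item Yang, S., Combes, R. (2025). From Bayesian asymptotics to general large-scale MIMO capacity. arXiv:2504.13325.
\end{description}

\end{document}
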